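\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{\textbf{Private Nonsmooth Nonconvex Optimization\\ with Fewer Samples and One Gradient per Sample}}
\author{Claude}
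\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single-pass $(\epsilon,\delta)$-differentially private algorithm that finds an $(\alpha,\beta)$-Goldstein stationary point of a Lipschitz stochastic objective in dimension $d$ from
\[
\tO\Big(\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\alpha\beta^2}+\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}\Big)
\]
samples. Up to logarithms, this is at least $\sqrt d$ times smaller than the single-pass bound of \citet{KLT}, and the term involving $\epsilon$ is $\sqrt{d/\alpha\beta}$ times smaller. The algorithm evaluates one gradient per sample, where polynomially many were needed before. For constant $\alpha$ and $d\ge\beta^{-2}$, we show that the bound is optimal up to logarithms among methods that make one query per sample and whose query points are private. The algorithm maintains one noisy momentum per dyadic time scale, and its analysis rests on conservation of energy and of volume.
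\end{abstract}

\section{Introduction}

Given a dataset $\calD=(\xi_1,\dots,\xi_n)\sim\calP^n$, we wish to optimize one of the objectives
\[
F(x):=\E_{\xi\sim\calP}[f(x;\xi)]\quad\text{(stochastic)},\qquad
\widehat F^{\calD}(x):=\frac1n\sum_{i=1}^n f(x;\xi_i)\quad\text{(ERM)}
\]
under differential privacy (DP) \citep{DMNS}. The losses $f(\,\cdot\,;\xi):\R^d\to\R$ are only assumed to be Lipschitz. This nonsmooth nonconvex (NSNC) setting is the usual abstraction for training neural networks.

For such losses, approaching a point with a small gradient can take exponentially many queries \citep{KS}. The standard goal is therefore an $(\alpha,\beta)$-stationary point in the sense of \citet{Goldstein}: some convex combination of the gradients within distance $\alpha$ should have norm at most $\beta$. Finite-time guarantees for this notion began with \citet{ZLJSJ}. Without privacy, the online-to-nonconvex conversion (O2NC) of \citet{CMO} uses $O(1/\alpha\beta^3)$ stochastic gradients, which is the optimal dimension-free rate. \citet{K26} recently showed that even exact gradients do not improve this rate for zero-respecting methods.

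The private problem was first studied by \citet{ZTC}, whose single-pass algorithm uses $\tO(d/\alpha\beta^3+d^{3/2}/\epsilon\alpha\beta^2)$ samples. The best single-pass guarantee that we know of, and the starting point of this paper, is due to \citet{KLT}. It requires
\begin{equation}\label{eq:old}
n=\tOm\Big(\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\epsilon\alpha\beta^2}\Big).
\end{equation}
Their algorithm queries each sample polynomially many times, even when gradients are available. They also obtain a better dependence on $\epsilon$ using many passes, and raise the question of whether their improvements extend to R\'enyi DP.

\subsection{Our contributions}

Table~\ref{tab} compares the following results with earlier ones.

\begin{enumerate}
\item \textbf{Single-pass algorithm (Theorem~\ref{thm:main}).} One pass over the data in random order yields an $(\alpha,\beta)$-stationary point under $(\epsilon,\delta)$-DP once
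\begin{equation}\label{eq:new}
n=\tOm\Big(\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\alpha\beta^2}+\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}\Big).
\end{equation}
Each sample costs one gradient, or alternatively $2d$ function values. The first term is the non-private rate. The last term is smaller by a factor $d^{1/4}$ than even the \emph{multi-pass} ERM bound of \citet{KLT}.

\item \textbf{R\'enyi privacy (Theorem~\ref{thm:zcdp}).} With the data in any fixed order, the algorithm satisfies $\epsilon^2$-zero-concentrated DP (zCDP) and uses $\tO(1/\alpha\beta^3+\sqrt d/\epsilon\alpha\beta^2)$ samples. Thus both terms of \eqref{eq:old} can be divided by $\sqrt d$ under R\'enyi DP of all orders.

\item \textbf{Multi-pass algorithm (Theorem~\ref{thm:erm}).} By a black-box reduction, the last term of \eqref{eq:new} alone suffices for ERM, and \eqref{eq:new} bounds the total number of gradients.

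\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} For constant $\alpha$, the last two terms of \eqref{eq:new} are necessary, up to a logarithm, for any method that makes $n$ queries at private points.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Sample complexity} & empirical & stochastic\\ \hline\hline
\citet{ZTC} (single-pass, R\'enyi) & \multicolumn{2}{c|}{$\frac{d}{\alpha\beta^3}+\frac{d^{3/2}}{\epsilon\alpha\beta^2}$}\\ \hline
\citet{KLT} (single-pass) & \multicolumn{2}{c|}{$\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\epsilon\alpha\beta^2}$}\\ \hline
Theorem~\ref{thm:zcdp} (single-pass, R\'enyi) & \multicolumn{2}{c|}{$\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\epsilon\alpha\beta^2}$ \ (stochastic)}\\ \hline
Theorem~\ref{thm:main} (single-pass) & \multicolumn{2}{c|}{$\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\alpha\beta^2}+\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}$ \ (stochastic)}\\ \hline\hline
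\citet{KLT} (multi-pass) & $\frac{d^{3/4}}{\epsilon\alpha^{1/2}\beta^{3/2}}$ & $\frac d{\beta^2}+\frac{d^{3/4}}{\epsilon\alpha^{1/2}\beta^{3/2}}$\\ \hline
Theorem~\ref{thm:erm} (multi-pass) & $\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}$ & $\frac d{\beta^2}+\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}$\\ \hline
\end{tabular}
\caption{Upper bounds, with logarithms, the Lipschitz constant and the initial gap suppressed.}
\label{tab}
\end{table}

\subsection{Our techniques}

The algorithms of \citet{KLT} supply O2NC with private gradients that are each accurate to within $\beta$. They achieve this by variance reduction, and so pay for the smoothness constant $\sqrt d/\alpha$ of the smoothed loss. We never estimate a gradient accurately. We privatize only sums of gradients, with noise about as large as the sums themselves. Such noise persists over many steps and becomes correlated with later gradients. A regret analysis would charge for its full magnitude, which is too costly.

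We instead arrange the noise so that the dynamics are Hamiltonian. Every dyadic time interval $I$ has a momentum $p_I$, which starts as Gaussian noise and accumulates the negative gradients observed during $I$. The iterate moves along the sum of the active momenta. This process has three useful properties.
\begin{itemize}
\item Its velocities are the output of a weighted tree mechanism \citep{DNPR,CSS}, so they are private.
\item The loss plus the kinetic energy is almost conserved in expectation. Hence the \emph{net} energy gained by the momenta is small.
\item Every step preserves Lebesgue measure. This limits how much energy can be drawn out of the many short-lived momenta and moved into others.
\end{itemize}
The last two properties imply that in a typical epoch \emph{all} momenta stay at the scale of the noise. The iterate then moves little while its gradients nearly cancel, which certifies Goldstein stationarity.

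Several ingredients are borrowed. Refreshing Gaussian momenta is the basis of Hamiltonian Monte Carlo \citep{DKPR}, and our change of variables is the one behind the identity of \citet{Jarzynski}. Exponentially distributed step lengths, which give an exact descent identity without smoothness, are due to \citet{ZC}. Tree-aggregated gradient sums appear in DP-FTRL \citep{Kairouz}. The improved dependence on $\epsilon$ in \eqref{eq:new} uses amplification by shuffling \citep{FMT}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
Norms are Euclidean, $\bbB(x,r)$ is a closed ball, $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. The symbols $\tO,\tOm$ hide factors polylogarithmic in the problem parameters, including $1/\delta$ and the inverse failure probability $1/\gamma$.

\paragraph{Nonsmooth optimization.}
For a Lipschitz function $h$, let $\partial h(x)$ be its Clarke subdifferential, the convex hull of the limits of gradients at points tending to $x$. Any null set of points may be ignored in this definition \citep{Clarke}. Put $\partial_\alpha h(x):=\mathrm{conv}\bigcup_{y\in\bbB(x,\alpha)}\partial h(y)$. The point $x$ is \emph{$(\alpha,\beta)$-stationary} for $h$ if $\partial_\alpha h(x)$ contains a vector of norm at most $\beta$.

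\begin{assumption}\label{ass}
The loss $f$ is measurable, each $f(\,\cdot\,;\xi)$ is $L$-Lipschitz, and a given point $x_0$ satisfies $F(x_0)-\inf F\le\Phi$. Moreover $0<\alpha\le\Phi/L$ and $0<\beta\le L$.
\end{assumption}

These are the hypotheses of \citet{KLT}; for $\beta>L$ every point is stationary. They imply $\Phi/\alpha\beta\ge1$. Throughout, $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2]$.

\paragraph{Randomized smoothing.}
Fix $r:=\alpha/2$, and let $h_r(x):=\E h(x+ru)$ for $u$ uniform in the unit ball.

\begin{fact}[\citealp{FKM,LZJ}]\label{fact:smooth}
If $h$ is $L$-Lipschitz, then $h_r$ is $L$-Lipschitz, $|h_r-h|\le Lr$, and $\nabla h_r$ is $O(L\sqrt d/r)$-Lipschitz. Also $\nabla h_r(x)=\E\nabla h(x+ru)\in\partial_rh(x)$. For $\omega$ uniform on the unit sphere, $\nabla h_r(x)=\frac d{2r}\E[(h(x+r\omega)-h(x-r\omega))\omega]$.
\end{fact}

Our algorithms can use either of the estimators
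\[
\hat g(x;\xi,\omega)=\nabla f(x+r\omega;\xi)
\qquad\text{or}\qquad
\hat g(x;\xi,\omega)=\sum_{j=1}^d\frac{f(x+r\omega_j;\xi)-f(x-r\omega_j;\xi)}{2r}\,\omega_j .
\]
In the first, the seed $\omega$ is uniform in the unit ball, and a gradient that does not exist is read as zero. In the second, the $\omega_j$ are independent and uniform on the unit sphere.

\begin{lemma}\label{lem:est}
For either estimator there is $\kappa\in[L,CL\sqrt{\log(2d)}]$ such that, for all $x,\xi$, all $\|a\|\le L$ and all $u\ge0$,
\[
\E_\omega\hat g=\nabla f_r(x;\xi),\qquad \Pr\nolimits_\omega[\|\hat g-a\|\ge u]\le2e^{-u^2/2\kappa^2},\qquad \E_\omega\|\hat g\|^2\le4\kappa^2 .
\]
\end{lemma}

\paragraph{Differential privacy.}
Neighboring datasets differ by the replacement of one sample. Let $P,P'$ be the output laws of an algorithm on neighbors. The algorithm is $(\epsilon,\delta)$-DP if always $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$. It is $\rho$-zCDP if the R\'enyi divergence of each order $q>1$ between $P$ and $P'$ is always at most $q\rho$.

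We use three facts from \citet{BS}. Two Gaussians with covariance $\sigma^2I_d$ and means at distance $s$ satisfy the zCDP bound with $\rho=s^2/2\sigma^2$. These bounds add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. We also use the following case of the shuffling theorem for approximate DP.

\begin{proposition}[\citealp{FMT}, Theorem 3.8]\label{prop:shuffle}
There is an absolute constant $C_1\ge2$ with the following property. Suppose $E$ records are permuted uniformly at random, and the $e$-th record is then given to a randomizer that is $(\epsilon_0,\delta_0)$-DP for every value of the previous $e-1$ outputs. If $\epsilon_0\le1$ and $E\ge C_1\log(4/\delta)$, then the sequence of outputs is
$\big(C_1\epsilon_0\sqrt{\log(4/\delta)/E},\ \delta/2+C_1E\delta_0\big)$-DP.
\end{proposition}

\subsection{Base algorithm: dyadic momenta}

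Let $M=2^{J-1}\ge2$. The \emph{dyadic intervals} of $[M]$ are the sets $\{j2^\ell+1,\dots,(j+1)2^\ell\}\subseteq[M]$. They form a binary tree with $2M-1$ nodes, and each $t\in[M]$ belongs to $J$ of them. Algorithm~\ref{alg:epoch} describes one epoch, and Algorithm~\ref{alg:main} performs $R$ independent runs of $K$ epochs each.

\begin{algorithm}[h]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Input:} point $X_0$, samples $\xi_1,\dots,\xi_M$, step size $\eta$, noise level $\sigma$, clipping level $G$.
\State For every dyadic interval $I$, draw $\zeta_I\sim\calN(0,\sigma^2I_d)$ and set $p_I=\zeta_I$.
\For{$t=1,\dots,M$}
\State Draw $s_t\sim\mathrm{Exp}(1)$ and a seed $\omega_t$.
\State $v_t=\sum_{I\ni t}p_I$ and $X_t=X_{t-1}+\eta s_tv_t$.
\State $g_t=$ the projection of $\hat g(X_t;\xi_t,\omega_t)$ onto $\bbB(0,G)$.
\State $p_I\leftarrow p_I-g_t$ for every $I\ni t$.
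\EndFor
\State Call the epoch \emph{calm} if $\max_{t\le M/2}\|X_t-X_0\|\le\alpha/2$ and $\|v_{M/2+1}\|\le\beta M/8$.
\State \textbf{Return} $X_M$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Private NSNC optimization}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} point $x_0$, a sequence of $N=RKM$ samples, parameters $\eta,\sigma,G$.
\For{each of $R$ runs}
\State Draw $x\sim\calN(x_0,\frac{\alpha^2}{d}I_d)$.
\State Repeat $K$ times: replace $x$ by the result of Algorithm~\ref{alg:epoch} on $x$ and the next $M$ samples.
\EndFor
\State \textbf{Output} the starting point of the first calm epoch, or $x_0$ if there is none.
\end{algorithmic}
\end{algorithm}

The next proposition is the core of the paper. Up to logarithms, it allows noise of norm $\sigma\sqrt d\approx\beta M$, which is the size of the whole gradient sum that an epoch has to detect.

\begin{proposition}[Utility]\label{prop:util}
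There is an absolute constant $C_0$ for which the following holds under Assumption~\ref{ass}. Let $\sigma>0$ and set
\[
R=\lceil\log_2(4/\gamma)\rceil,\qquad \Lambda=\log_2(8dN/\gamma),\qquad G=\kappa\sqrt{2\Lambda},\qquad \eta=\frac{\alpha}{\beta M^2}.
\]
Suppose the samples are i.i.d.\ from $\calP$ and
\begin{equation}\label{eq:cond}
K\ge\frac{C_0J^4\Phi}{\alpha\beta},\qquad
M\ge C_0\Big(\frac{\Lambda^5\kappa^2}{\beta^2}+\frac{\Lambda^{5/2}\sigma\sqrt d}{\beta}\Big).
\end{equation}
Then the output of Algorithm~\ref{alg:main} is $(\alpha,\beta)$-stationary for $F$ with probability at least $1-\gamma$.
\end{proposition}

\section{Single-pass algorithm}\label{sec:single}

Our main result is the following.

\begin{theorem}[Single-pass algorithm]\label{thm:main}
Suppose Assumption~\ref{ass} holds and
\[
n=\tOm\Big(\frac{\Phi L^2}{\alpha\beta^3}+\frac{\Phi L\sqrt d}{\alpha\beta^2}+\frac{L\sqrt{\Phi d}}{\epsilon\alpha^{1/2}\beta^{3/2}}\Big).
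\]
Run Algorithm~\ref{alg:main}, with the parameters specified in the proof, on a uniformly random permutation of the first $N\le n$ samples. Then the query points and the output are jointly $(\epsilon,\delta)$-DP, and the output is $(\alpha,\beta)$-stationary for $F$ with probability at least $1-\gamma$. Each of the $N$ samples is used for one gradient, or for $2d$ function values.
\end{theorem}

\begin{theorem}[R\'enyi privacy]\label{thm:zcdp}
Without the permutation, the same conclusions hold with $\rho$-zCDP in place of $(\epsilon,\delta)$-DP, provided that
\[
n=\tOm\Big(\frac{\Phi L^2}{\alpha\beta^3}+\frac{\Phi L\sqrt d}{\sqrt\rho\,\alpha\beta^2}\Big).
\]
\end{theorem}

\begin{remark}
Taking $\gamma=\beta/2L$ bounds the expected distance from $0$ to $\partial_\alpha F$ at the output by $2\beta$. This recovers the in-expectation form of the guarantee used by \citet{KLT}.
\end{remark}

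\begin{remark}
A momentum needs to be stored only during its own interval. With gradients, the updates therefore take $O(d\log n)$ arithmetic operations per sample and $O(d\log n)$ memory.
\end{remark}

Both theorems follow from Proposition~\ref{prop:util} and two privacy lemmas, all proved in Section~\ref{sec:proofs}. The \emph{transcript} of an epoch consists of $X_0$ and $(s_t,\omega_t,v_t)_{t\le M}$. It determines the iterates, the query points, and whether the epoch is calm.

\begin{lemma}[Privacy]\label{lem:priv}
If $\sigma=GJ^{3/2}/\sqrt\rho$, then for every $X_0$ the transcript of an epoch is $\rho$-zCDP with respect to its $M$ samples.
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amp}
Suppose each of the $E=RK$ epochs is $(\epsilon_0,\delta_0)$-DP for every starting point, and the $N$ samples are permuted uniformly at random. If $\epsilon_0\le1$ and $E\ge C_1\log(4/\delta)$, then the sequence of transcripts satisfies the guarantee of Proposition~\ref{prop:shuffle}.
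\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
Take $K=\lceil C_0J^4\Phi/\alpha\beta\rceil$ and $\sigma=GJ^{3/2}/\sqrt\rho$, with the remaining parameters as in Proposition~\ref{prop:util}. All of these are functions of $M$, and the lower bound on $M$ in \eqref{eq:cond} grows only polylogarithmically with $M$. The least power of two satisfying it therefore gives
\begin{equation}\label{eq:ME}
M=\tO\Big(\frac{L^2}{\beta^2}+\frac{L\sqrt d}{\sqrt\rho\,\beta}\Big),\qquad E=RK=\tO\Big(\frac{\Phi}{\alpha\beta}\Big).
\end{equation}
Hence $N=EM$ is as claimed, and Proposition~\ref{prop:util} gives stationarity. Given the earlier transcripts, replacing one sample changes the conditional law of only one epoch. Privacy thus follows from Lemma~\ref{lem:priv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the same choices, except that now $K=\lceil C_0J^4\Phi/\alpha\beta+C_1\log(4/\delta)\rceil$ and
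\[
\epsilon_0=\min\Big\{1,\frac{\epsilon}{C_1}\sqrt{\frac{E}{\log(4/\delta)}}\Big\},\qquad
\delta_0=\frac{\delta}{2C_1E},\qquad
\rho=\frac{\epsilon_0^2}{16\log(1/\delta_0)}.
\]
Each epoch is $(\epsilon_0,\delta_0)$-DP by Lemma~\ref{lem:priv}, so the whole algorithm is $(\epsilon,\delta)$-DP by Lemma~\ref{lem:amp}. The permuted samples are still i.i.d., so Proposition~\ref{prop:util} applies. The bounds \eqref{eq:ME} continue to hold, with $\rho^{-1/2}=\tO(1+1/(\epsilon\sqrt E))$. Therefore
\[
N=EM=\tO\Big(\frac{EL^2}{\beta^2}+\frac{EL\sqrt d}{\beta}+\frac{L\sqrt{Ed}}{\epsilon\beta}\Big),
\]
and substituting $E=\tO(\Phi/\alpha\beta)$ gives the stated bound.
\end{proof}

\section{Multi-pass algorithm}\label{sec:multi}

Only the last term in Theorem~\ref{thm:main} depends on $\epsilon$. When samples may be reused, the other two terms become a cost in time only.

\begin{theorem}[Multi-pass algorithm]\label{thm:erm}
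Suppose Assumption~\ref{ass} holds with $\widehat F^\calD$ in place of $F$, and
\[
n=\tOm\Big(\frac{L\sqrt{\Phi d}}{\epsilon\alpha^{1/2}\beta^{3/2}}\Big).
\]
There is an $(\epsilon,\delta)$-DP algorithm whose output is $(\alpha,\beta)$-stationary for $\widehat F^\calD$ with probability at least $1-\gamma$. Up to logarithms, its number of gradient evaluations is at most the sample bound of Theorem~\ref{thm:main}. If moreover $\calD\sim\calP^n$, the assumption holds almost surely, and $n=\tOm(L^2d/\beta^2)$, then the output is $(\alpha,2\beta)$-stationary for $F$ with probability at least $1-3\gamma$.
\end{theorem}

\section{Lower bound}\label{sec:lower}

Consider algorithms that access the loss only by adaptive queries. A query names an index $i$ and a point $x$, and receives the value and gradient of $f(\,\cdot\,;\xi_i)$ at $x$. We say that an algorithm has \emph{private queries} if, for every loss, its query points and output are jointly $(\epsilon,\delta)$-DP. The indices may remain secret. The algorithm of Theorem~\ref{thm:main} is of this kind.

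\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\le c\Phi/L$, $\beta\le cL$, $n\ge2$, $\delta\le n^{-2}$ and $d\ge C\log(nL/\beta)$. Suppose an algorithm with private queries uses $n$ samples and at most $n$ queries. If it finds an $(\alpha,\beta)$-stationary point of $F$ with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass}, then
\[
n=\Omega\Big(\frac{L^2\sqrt d}{\beta^2\sqrt{\log n}}+\frac{L^{3/2}\sqrt d}{\epsilon\beta^{3/2}}\Big).
\]
\end{theorem}

At $\alpha=c\Phi/L$ these are the last two terms of Theorem~\ref{thm:main}, and they dominate the first when $d\ge L^2/\beta^2$. The proof combines a chain construction with rarely informative samples \citep{ACDFSW} and the fingerprinting method \citep{BUV,DSSUV}. \citet{MN} prove related query lower bounds for convex losses with private oracles.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:prel}}

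\begin{proof}[Proof of Lemma~\ref{lem:est}]
Unbiasedness is Fact~\ref{fact:smooth}. The second moment bound follows by integrating the tail bound with $a=0$. For the first estimator, $\|\hat g-a\|\le2L$, so $\kappa=2L$ works.

For the second, the function $\omega\mapsto(f(x+r\omega;\xi)-f(x-r\omega;\xi))/2r$ is odd and $L$-Lipschitz. By concentration on the sphere, used in the same way by \citet{Shamir}, it is sub-Gaussian at scale $O(L/\sqrt d)$. The same then holds for the norm of each centered summand of $\hat g$. Theorem~\ref{thm:conc} gives $\|\hat g-a\|\le2L+CL\sqrt{\log(2d/q)}$ with probability at least $1-q$, for every $q\in(0,1)$. This is $O(L\sqrt{\log(2d)\log(2/q)})$, as required.
\end{proof}

We turn to Proposition~\ref{prop:util}. Until the last step of its proof, we analyze the algorithm \emph{without clipping}, so that $g_t=\hat g(X_t;\xi_t,\omega_t)$.

Fix one run and number its steps $t=1,\dots,T$, where $T=KM$. Let $\calI_k$ consist of the dyadic intervals of epoch $k$, viewed as subsets of $[T]$, and let $\calI=\bigcup_k\calI_k$. We regard all momenta as drawn at time zero, since $p_I$ plays no role outside $I$. The state $(X,(p_I)_{I\in\calI})$ then evolves from $(X_0,\zeta)$ to $(X_T,\bar p)$, where
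\begin{equation}\label{eq:final}
\bar p_I=\zeta_I-\sum_{t\in I}g_t .
\end{equation}

We first record a crude bound. The intervals containing $t$ have total length less than $2M$. By Lemma~\ref{lem:est}, \eqref{eq:cond} and $J\le\Lambda$,
\[
(\E\|v_t\|^2)^{1/2}\le\sigma\sqrt{Jd}+4M\kappa\le5M\kappa .
\]
The variable $s_t$ is independent of $v_t$ and has $\E s_t^2=2$. Since $M\ge\kappa/\beta\ge1$, for all $t\le T$ we get
\begin{equation}\label{eq:crude}
(\E\|X_t-x_0\|^2)^{1/2}\le\alpha+5\sqrt2\,\eta KM^2\kappa\le\alpha Q,\qquad Q:=9KM .
\end{equation}
In particular, all expectations below are finite.

\begin{lemma}[Energy]\label{lem:energy}
$\displaystyle \E\sum_{I\in\calI}\big(\|\bar p_I\|^2-\|\zeta_I\|^2\big)\le\frac{6\Phi}{\eta}+4JKM\kappa^2$.
\end{lemma}

\begin{proof}
Condition on the first $t-1$ steps and on $v_t$, and put $\varphi(s)=F_r(X_{t-1}+\eta sv_t)$. Since $\Pr[s_t>s]=e^{-s}$,
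\[
\E[\varphi(s_t)-\varphi(0)]=\int_0^\infty\varphi'(s)e^{-s}\,ds=\E\varphi'(s_t).
\]
The pair $(\xi_t,\omega_t)$ is independent of $(X_t,v_t)$, so
\[
\E[F_r(X_t)-F_r(X_{t-1})]=\eta\,\E\inner{\nabla F_r(X_t),v_t}=\eta\,\E\inner{g_t,v_t}.
\]
In the same step, the kinetic energy $\frac\eta2\sum_I\|p_I\|^2$ changes by
\[
\frac\eta2\sum_{I\ni t}\big(\|p_I-g_t\|^2-\|p_I\|^2\big)=-\eta\inner{g_t,v_t}+\frac{\eta J}{2}\|g_t\|^2 .
\]
The inner products cancel when we add the two identities. Summing over $t$ gives
\[
\frac\eta2\,\E\sum_I\big(\|\bar p_I\|^2-\|\zeta_I\|^2\big)\le\E[F_r(X_0)-F_r(X_T)]+2\eta JT\kappa^2 .
\]
Finally, $F_r\ge\inf F$ and $\E F_r(X_0)\le F(x_0)+Lr+L\alpha$. The first term on the right is therefore at most $3\Phi$.
\end{proof}

Lemma~\ref{lem:energy} alone does not bound any individual momentum. An epoch has $2M-1$ momenta, and a small loss in each could pay for a large gain in one. The next lemma rules this out. Define
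\[
W_k=\max_{I\in\calI_k}\|\bar p_I\|,\qquad V_k=\max_{I\in\calI_k}\|\zeta_I\|,\qquad A_k=W_k+V_k .
\]

\begin{lemma}[Volume]\label{lem:volume}
$\displaystyle \frac1K\sum_{k=1}^K\E A_k^2\le24\Big(\frac{\Phi}{\eta K}+JM\kappa^2+\sigma^2(J+d)\Big)$.
\end{lemma}

\begin{proof}
Fix $(s_t,\xi_t,\omega_t)_{t\le T}$, which is independent of the initial state. Each step is a composition of two maps. The first translates $X$ by a function of the momenta. The second translates the momenta by a measurable function of $X$. Both are bijections, and both preserve Lebesgue measure by Fubini's theorem. Hence so does the map $\Psi:(X_0,\zeta)\mapsto(X_T,\bar p)$.

Let $\pi$ be the Gaussian density of $(X_0,\zeta)$. For any probability density $\pi'$ on the state space,
\[
\E\,\frac{\pi'(X_T,\bar p)}{\pi(X_0,\zeta)}=\int\pi'\circ\Psi=1 .
\]
This remains true after averaging over the variables that we fixed.

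Let $\phi$ be the density of $\calN(0,\sigma^2I_d)$, and $\psi$ that of $\calN(x_0,\frac{Q^2\alpha^2}{d}I_d)$. We choose
\[
\pi'(x,p)=\psi(x)\prod_{k=1}^K\Big[\frac1Z\exp\Big(\max_{I\in\calI_k}\frac{\|p_I\|^2}{4\sigma^2}\Big)\prod_{I\in\calI_k}\phi(p_I)\Big],
\qquad Z=\E\,e^{V_1^2/4\sigma^2}.
\]
Bounding the maximum of the exponentials by their sum gives $Z\le2M\cdot2^{d/2}$, so $\log Z\le J+d$. By Jensen's inequality,
\begin{align*}
0\ge\E\log\frac{\pi'(X_T,\bar p)}{\pi(X_0,\zeta)}
={}&-d\log Q+\frac d2\Big(1-\frac{\E\|X_T-x_0\|^2}{Q^2\alpha^2}\Big)-K\log Z\\
&+\frac1{4\sigma^2}\sum_k\E W_k^2-\frac1{2\sigma^2}\E\sum_I\big(\|\bar p_I\|^2-\|\zeta_I\|^2\big).
\end{align*}
The second term is nonnegative by \eqref{eq:crude}. Also $\log Q\le\log(9K)+J\le K$, because $K\ge C_0J^4$ and $C_0$ is large. Rearranging and applying Lemma~\ref{lem:energy},
\[
\frac1K\sum_k\E W_k^2\le\frac{12\Phi}{\eta K}+8JM\kappa^2+8\sigma^2(J+d).
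\]
Jensen's inequality also gives $\E V_k^2\le4\sigma^2\log Z\le4\sigma^2(J+d)$. The claim follows from $A_k^2\le2W_k^2+2V_k^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:util}]
\emph{Some epoch is calm.} By \eqref{eq:cond}, each of the three terms in parentheses in Lemma~\ref{lem:volume} is at most $\beta^2M^2/(C_0J^4)$. For $C_0$ large enough, there is thus a deterministic $k$ with
\[
(\E A_k^2)^{1/2}\le\frac{\beta M}{20J^2}.
\]
Number the steps of this epoch $1,\dots,M$. By \eqref{eq:final}, the sum of the $g_t$ over any of its dyadic intervals has norm at most $A_k$. A proper prefix of a dyadic interval is a disjoint union of at most $J-1$ dyadic intervals. Hence $\|p_I\|\le JA_k$ for all $I\in\calI_k$ at all times, and $\|v_t\|\le J^2A_k$ for all $t$.

Let $\bar s=\frac2M\sum_{t\le M/2}s_t$, so that $\E\bar s^2\le2$. By the choice of $\eta$,
\[
\max_{t\le M/2}\|X_t-X_0\|\le\frac\alpha2\cdot\frac{J^2A_k}{\beta M}\,\bar s .
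\]
The epoch is therefore calm whenever $Y:=\frac{J^2A_k}{\beta M}(8+\bar s)$ is at most $1$. By Cauchy--Schwarz, $\E Y\le(8+\sqrt2)/20<1/2$. So each run has a calm epoch with probability at least $1/2$. The runs are independent, and the probability that none has a calm epoch is at most $2^{-R}\le\gamma/4$.

\emph{Calm epochs start at stationary points.} Consider any epoch. Apart from $[M]$ itself, every interval containing $M/2+1$ begins at that step. Hence
\[
\sum_{t\le M/2}\nabla F_r(X_t)=-v_{M/2+1}+\sum_{I\ni M/2+1}\zeta_I-\sum_{t\le M/2}\big(g_t-\nabla F_r(X_t)\big).
\]
By Gaussian concentration, the middle term has norm at most $\sigma\sqrt J(\sqrt d+\sqrt{2\Lambda})\le\beta M/8$, except with probability $e^{-\Lambda}$. The last term is a sum of martingale differences. By Lemma~\ref{lem:est} and Theorem~\ref{thm:conc}, its norm is at most $C\kappa\sqrt{M\Lambda}\le\beta M/4$, except with probability $2de^{-\Lambda}$.

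Since $e^{-\Lambda}\le\gamma/(8dN)$, both bounds hold in all epochs with probability at least $1-\gamma/2$. On this event, every calm epoch satisfies
\begin{equation}\label{eq:cert}
\Big\|\frac2M\sum_{t\le M/2}\nabla F_r(X_t)\Big\|\le\beta
\qquad\text{and}\qquad X_1,\dots,X_{M/2}\in\bbB(X_0,\alpha/2).
\end{equation}
By Fact~\ref{fact:smooth}, each of these gradients lies in the convex set $\partial_\alpha F(X_0)$. Thus $X_0$ is $(\alpha,\beta)$-stationary.

\emph{Clipping.} Run the clipped and unclipped algorithms with the same randomness. They coincide unless some unclipped $g_t$ has norm greater than $G$. By Lemma~\ref{lem:est}, this has probability at most $2Ne^{-\Lambda}\le\gamma/4$. The three failure probabilities sum to at most $\gamma$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:single}}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
Fix the variables $(s_t,\omega_t)_t$, which do not depend on the data. Let $a_I\in\{0,\dots,J-1\}$ be the depth of $I$ in the dyadic tree. If $I$ is a right child with left sibling $I^-$, define
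\[
y_I=\zeta_I-a_I\sum_{u\in I^-}g_u .
\]
For all other $I$, define $y_I=\zeta_I$.

For $u<t$ there is exactly one right child $I\ni t$ with $u\in I^-$. The intervals containing both $u$ and $t$ are the $a_I$ strict ancestors of this $I$. Consequently
\[
v_t=\sum_{I\ni t}\zeta_I-\sum_{u<t}\big|\{I:u,t\in I\}\big|\,g_u=\sum_{I\ni t}y_I .
\]
It therefore suffices to show that $(y_I)_I$ is $\rho$-zCDP.

Release the $y_I$ in order of the left endpoints of their intervals. When a right child $I$ is reached, the earlier releases determine $X_u$ for every $u\in I^-$. Given those releases, $y_I$ is Gaussian with covariance $\sigma^2I_d$, and each $g_u$ in its mean depends on the data only through $\xi_u$. Replacing one sample $\xi_u$ thus changes the conditional mean of $y_I$ only if $u\in I^-$, and then by at most $2Ga_I$. There is at most one such $I$ at each depth. Composition gives the zCDP parameter
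\[
\sum_{a=1}^{J-1}\frac{(2Ga)^2}{2\sigma^2}\le\frac{G^2J^3}{\sigma^2}=\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let two datasets differ at index $i$. Write the permuted indices in an $E\times M$ array, with one row per epoch. Condition on which column contains $i$, and on all entries outside that column. What we condition on has the same law under both datasets.

The remaining $E$ indices fill the column in uniformly random order. Given the earlier transcripts, the transcript of epoch $e$ is an $(\epsilon_0,\delta_0)$-DP function of the single sample in row $e$ of that column. This randomizer is the same for both datasets, because they agree outside the column. Proposition~\ref{prop:shuffle} therefore applies conditionally, and averaging preserves the DP inequality.
\end{proof}

\subsection{Proofs from Section~\ref{sec:multi}}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
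Write the bound of Theorem~\ref{thm:main} as $A+B/\epsilon$, where $B=L\sqrt{\Phi d}/(\alpha^{1/2}\beta^{3/2})$. Put $k=\lceil\epsilon A/B+\log_2(2/\delta)\rceil$. Apply that theorem with privacy parameters $(\epsilon/k,\delta/6k)$ to i.i.d.\ uniform draws from $\calD$. The number of draws is
\[
N=\tO(A+kB/\epsilon)=\tO(kB/\epsilon)=\tO(A+B/\epsilon).
\]
The population objective of these draws is $\widehat F^\calD$, so the output is stationary for it.

Suppose $n\ge6N/k$, where $6N/k=\tO(B/\epsilon)$. A given index is drawn $k$ or more times with probability at most $(eN/nk)^k\le2^{-k}\le\delta/2$. For every other sequence of drawn indices, group privacy gives the parameters $(\epsilon,ke^\epsilon\cdot\delta/6k)$, and the second of these is at most $\delta/2$. The algorithm is thus $(\epsilon,\delta)$-DP.

For the last claim, \eqref{eq:crude} and Markov's inequality place all unclipped iterates in $\bbB(x_0,\alpha QN/\gamma)$ with probability at least $1-\gamma$. Take a net of this ball with spacing $c\beta r/(L\sqrt d)$. The logarithm of its size is $\tO(d)$. At each net point, $\nabla\widehat F^\calD_r-\nabla F_r$ is an average of $n$ independent centered vectors of norm at most $2L$. If $n=\tOm(L^2d/\beta^2)$, Theorem~\ref{thm:conc} bounds all these averages by $\beta/2$ with probability at least $1-\gamma$. By Fact~\ref{fact:smooth}, the difference is then at most $\beta$ on the whole ball. So the certificate \eqref{eq:cert} for $\widehat F^\calD$ is also a certificate for $F$, with $2\beta$ in place of $\beta$.
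\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

Decreasing $\alpha$ only makes the problem harder. After rescaling, we may therefore take $L=1000$, $\Phi=21$ and $\alpha=1/200$, with $\beta$ below a small constant. In this subsection, put
\[
b=50\beta\le10^{-4},\qquad K=\lfloor1/b\rfloor,\qquad D=\lfloor(d-1)/5\rfloor .
\]
Ignoring spare coordinates, write $x=(\tau,z^1,\dots,z^5)\in\R\times(\R^D)^5$. Superscripts of $z$ are read modulo $5$.

\paragraph{The instance.}
Draw $\mu_1,\dots,\mu_K$ independently and uniformly from $[-D^{-1/2},D^{-1/2}]^D$. Given $\mu$, a sample is $\xi=(\theta_k,\nu_k)_{k\in[K]}$. The vectors $\nu_k\in\{\pm D^{-1/2}\}^D$ have mean $\mu_k$, and all their coordinates are independent. The $\theta_k$ are $\mathrm{Bernoulli}(b)$, independent of $\mu$ and $\nu$. We use two versions of the instance: in the first the $\theta_k$ of a sample are all equal, and in the second they are independent.

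Let $\Delta_k(x)=\|z^k-\mu_k\|$ for $k\in[K]$, and $\Delta_k\equiv0$ for integers $k\le0$. Say that $x$ \emph{hits} $k$ if $\Delta_k(x)\le1/4$. Let $P$ be the projection onto $\bbB(0,2)$, and define
\begin{gather*}
h(x)=\min_{k\le K}\max\{|\tau-k|,20\Delta_k(x)\},\qquad \Gamma_a(x)=\min\{1,(a-h(x))_+\},\\
S(x;\xi)=\sum_{k=1}^K\theta_k\,(1-|\tau-k|)_+\big[8+2\inner{Pz^k,\nu_k}-\|Pz^k\|^2\big],\\
f(x;\xi)=20b\big(\tau-2\min\{\tau,K\}\Gamma_2(x)\big)-\Gamma_4(x)S(x;\xi)+\sum_{j=1}^5(\|z^j\|-2)_+ .
\end{gather*}
In both versions, $F$ is obtained by replacing $(\theta_k,\nu_k)$ with $(b,\mu_k)$. Informally, $F$ decreases in $\tau$ near $\tau=k$ once $z^k$ is close to $\mu_k$, and the way to $\mu_k$ is shown only by samples with $\theta_k=1$.

Each square bracket lies in $[0,9]$ and is $6$-Lipschitz. The function $h$ is $20$-Lipschitz, and $1$-Lipschitz in $\tau$. Also $\Gamma_2=1$ for $\tau\le1$. It follows that the three terms of $f$ have Lipschitz constants at most $801$, $195$ and $3$. Moreover $F(0)=0$ and $F\ge-20bK-9b\ge-21$. So Assumption~\ref{ass} holds with $x_0=0$.

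\begin{lemma}\label{lem:nostat}
Every $(\alpha,\beta)$-stationary point of $F$ hits some index $k\ge K-3$.
\end{lemma}

\begin{proof}
Suppose $\bar x=(\bar\tau,\bar z)$ hits no such index. It suffices to find one unit direction in which the derivative of $F$ is at most $-b/40<-\beta$ almost everywhere on $B=\bbB(\bar x,1/100)$. Note that the middle term of $F$ has $\tau$-derivative at most $18b$ in absolute value.

If $h(\bar x)\ge2.5$, then $\Gamma_2=0$ on $B$, so $\partial_\tau F\ge2b$ and we are done. Assume from now on that $h(\bar x)<2.5$, so that $\Gamma_4=1$ on $B$. Let $k$ be an integer nearest to $\bar\tau$. Then $\bar x$ hits an index that is at least $k-3$, which forces $k\le K-1$.

If $\Delta_k(\bar x)\le0.04$, then $\Gamma_2=1$ and $\tau<K$ on $B$, so $\partial_\tau F\le-2b$.

Otherwise $k\ge1$, and we move the block $z^k$ in the direction $e=(\mu_k-\bar z^k)/\Delta_k(\bar x)$. The other indices sharing this block are more than $4$ away from $\tau$, so they play no role on $B$. On $B$ we have $\inner{e,\mu_k-z^k}\ge0.03$. Hence $\Delta_k$ decreases along $e$, and the first term of $F$ does not increase. Where $\|z^k\|<2$, the remaining terms have derivative at most $-b\cdot0.49\cdot0.06\le-b/40$. Where $\|z^k\|>2$, they have derivative at most
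\[
6b+\frac{\inner{e,z^k}}{\|z^k\|}\le6b-\frac{\|z^k\|-1.01}{\|z^k\|+1.01}\le-\frac b{40}.\qedhere
\]
\end{proof}

Let $x_1,\dots,x_{n+1}$ be the query points followed by the output, padded with dummy queries if necessary. Let $H_k$ be the event that one of these points hits $k$.

\begin{lemma}\label{lem:hits}
In both versions, $\sum_{k=1}^K\Pr[H_k]\ge K/25$.
\end{lemma}

\begin{proof}
Fix $k\ge6$. If $x$ hits no index $j\ge k-5$, then either $|\tau-k|>1$ or $h(x)>4$. In either case, deleting the index $k$ from both $h$ and $S$ leaves $f$ unchanged near $x$. So the executions on the original and the modified loss produce the same points, up to and including the first point that hits some $j\ge k-5$.

The modified execution is independent of $\mu_k$. Comparing volumes, each of its points hits $k$ with probability at most $(\sqrt{2\pi e}/8)^D\le e^{-D/2}$. Thus, except with probability $K(n+1)e^{-D/2}\le1/4$, the largest index hit so far never grows by more than $5$ in one step. By Lemma~\ref{lem:nostat}, with probability at least $1/4$ the number of indices in $[K]$ that are hit is at least $(K-3)/5$.
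\end{proof}

We now extract an estimate of each $\mu_k$ from the query points. Let $\lambda=12\log(10^5(n+1))$. For a fixed $k$, let $z_m^k$ be the block $z^k$ of $x_m$, and define
\[
q_m=\min\{1,e^{\lambda(1/4-\Delta_k(x_m))}\},\qquad w_m=q_m\prod_{l<m}(1-q_l),\qquad U_k=\sum_{m=1}^{n+1}w_m\,Pz_m^k .
\]
This is a smoothed version of the first point that hits $k$. It depends only on $\mu$ and the points $x_m$, and $\|U_k\|\le2$. For the $i$-th sample, put $Z_{ik}=\theta_{ik}\inner{U_k,\nu_{ik}-\mu_k}\in[-4,4]$.

\begin{lemma}\label{lem:finger}
In both versions, $\sum_{i,k}\E Z_{ik}\ge K/200$.
\end{lemma}

\begin{proof}
Fix $k$. The weights $w_m$ vanish after the first hit of $k$. Before that hit, the oracle's answers do not change if $k$ is deleted from $h$ alone. We may therefore compute $U_k$ from the execution on this modified loss, in which $\mu_k$ does not appear. With the samples, the other $\mu_j$ and the algorithm's coins held fixed, $U_k$ then depends on $\mu_k$ only through the $q_m$, and it is Lipschitz in $\mu_k$. We have $\|\nabla_{\mu_k}q_l\|\le\lambda q_l$ and $\sum_m|\partial w_m/\partial q_l|\le2\prod_{l'<l}(1-q_{l'})$. Hence $\sum_m\|\nabla_{\mu_k}w_m\|\le2\lambda$.

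Condition on the coins, on all of $\theta$, and on all variables with index other than $k$. The vectors $\nu_{ik}$ with $\theta_{ik}=0$ are never seen. The joint density $p$ of $\mu_k$ and the remaining $\nu_{ik}$ is proportional to $\prod_{i:\theta_{ik}=1}\prod_j(1+D\nu_{ikj}\mu_{kj})$. Differentiating,
\[
\frac{\partial}{\partial\mu_{kj}}\Big[\Big(\frac1D-\mu_{kj}^2\Big)p\Big]=\Big(\sum_i\theta_{ik}(\nu_{ikj}-\mu_{kj})-2\mu_{kj}\Big)p .
\]
Multiply by $U_{kj}$, integrate by parts, and sum over $j$. The boundary terms vanish, so
\[
\sum_i\E Z_{ik}-2\,\E\inner{U_k,\mu_k}=-\E\sum_j\Big(\frac1D-\mu_{kj}^2\Big)\frac{\partial U_{kj}}{\partial\mu_{kj}}\ge-\frac{4\lambda}{D}.
\]

By Hoeffding's inequality, $\|\mu_k\|\ge1/2$ except with probability $e^{-D/72}$. When $\|\mu_k\|\ge1/2$, each point with $\Delta_k(x_m)\le1/3$ has $\inner{Pz_m^k,\mu_k}\ge1/12$. The other points have total weight at most $(n+1)e^{-\lambda/12}=10^{-5}$. On $H_k$ the weights sum to one. Therefore
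\[
\E\inner{U_k,\mu_k}\ge\tfrac1{12}\Pr[H_k]-3\big(10^{-5}+e^{-D/72}\big).
\]
Sum over $k$ and apply Lemma~\ref{lem:hits}. The claim follows because $D/\lambda$ exceeds a large constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound $\sum_{i,k}\E Z_{ik}$ from above in two ways. Fix $i$ and condition on $\mu$ and $\theta$. Let $U_k'$ be computed from an execution in which $(\nu_{ik})_k$ is replaced by an independent copy, and put $Z_{ik}'=\theta_{ik}\inner{U_k',\nu_{ik}-\mu_k}$. Since the queries are private, the laws of $(Z_{ik})_k$ and $(Z'_{ik})_k$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions. Moreover, $(U'_k)_k$ is independent of $(\nu_{ik})_k$.

\emph{First version.} The sum $\sum_kZ'_{ik}$ has mean zero and variance at most $4K/D$. Both it and $\sum_kZ_{ik}$ are bounded by $4K$ in absolute value. Applying the DP inequality to positive and negative parts gives
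\[
\E\Big[\sum_kZ_{ik}\,\Big|\,\mu,\theta\Big]\le(e^\epsilon-1)\cdot2\sqrt{K/D}+8K\delta .
\]
The left side is zero unless the common value of the $\theta_{ik}$ is $1$, which has probability $b$. Lemma~\ref{lem:finger} now yields $K/200\le bn(4\epsilon\sqrt{K/D}+8K\delta)$. Since $8bn\delta\le1/400$,
\[
n=\Omega\Big(\frac{\sqrt{KD}}{b\epsilon}\Big)=\Omega\Big(\frac{\sqrt d}{\epsilon\beta^{3/2}}\Big).
\]

\emph{Second version.} Let $T_{ik}$ be the event that sample $i$ is queried at some point with $|\tau-k|\le1$. At most $3n$ of these events occur. Until $T_{ik}$ occurs, the execution does not depend on $(\theta_{ik},\nu_{ik})$. Hence $T_{ik}$ is independent of $\theta_{ik}$, and $\E[Z_{ik}\mathbf 1_{T_{ik}^c}]=0$.

Let $a=4\sqrt{\log(n)/D}$. Hoeffding's inequality gives $\Pr[Z'_{ik}>a\mid\mu,\theta]\le n^{-2}$. By privacy, $\Pr[Z_{ik}>a]\le b(e^\epsilon n^{-2}+\delta)\le4b/n^2$. Thus
\[
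\frac K{200}\le\sum_{i,k}\Big(a\Pr[T_{ik},\ \theta_{ik}=1]+4\Pr[Z_{ik}>a]\Big)\le3abn+\frac{16bK}{n}.
\]
The last term is at most $K/400$, so $n=\Omega(K/ab)=\Omega\big(\sqrt d/(\beta^2\sqrt{\log n})\big)$.

The algorithm succeeds on both versions, so both bounds hold.
\end{proof}

\section{Discussion}

Private NSNC optimization needs neither accurate gradient estimates nor variance reduction. One gradient per sample suffices for a sample complexity that grows only as $\sqrt d$, under either approximate or R\'enyi DP.

Some gaps remain. Theorem~\ref{thm:lower} matches our upper bound only when $\alpha$ is of order $\Phi/L$ and $d\ge L^2/\beta^2$. We do not know whether the factor $1/\alpha$ in the middle term of \eqref{eq:new} is necessary for smaller radii. The lower bound also requires private query points and at most $n$ queries, and algorithms without these restrictions may need fewer samples. Finally, our upper bounds contain several logarithmic factors, which we have not tried to optimize.

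\appendix

\section{Concentration of vector martingales}

\begin{theorem}[\citealp{Jin}, Corollary 7]\label{thm:conc}
Let $Y_1,\dots,Y_m$ be random vectors in $\R^d$. Suppose that, conditionally on its predecessors, each $Y_i$ has mean zero and satisfies $\Pr[\|Y_i\|\ge u]\le2e^{-u^2/2\kappa^2}$ for all $u\ge0$. Then for every $q\in(0,1)$, with probability at least $1-q$,
\[
\Big\|\sum_{i=1}^mY_i\Big\|\le C\kappa\sqrt{m\log(2d/q)} .
\]
\end{theorem}

\end{document}
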